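# Sharp restricted Lipschitz bounds for deep projective priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging inverse problems are often solved by generalized projected gradient descent (GPGD), with a neural network acting as the projection onto a low-dimensional model. The speed of recovery is governed by the restricted Lipschitz constant of this projection. Joundi, Traonmilin and Newson bounded this constant, for homogeneous proximinal models, by means of two angular quantities. One of them depends on the unknown orthogonal projection, and its control was left open. In this paper, we show that it can be dispensed with. If a projection $P$ fixes the model and its reconstruction error $z\mapsto\|z-P(z)\|$ is $\kappa$-Lipschitz, then its restricted Lipschitz constant exceeds that of the orthogonal projection by at most $\sqrt{\kappa^2-1}$. For continuous $P$, the constant is also at most $\kappa(\kappa+\sqrt{\kappa^2-1})$, whatever the model. The underlying inequality holds for arbitrary sets and strictly improves the earlier bound. We also identify the exact worst case at a given signal, for all values of the parameters, and hence the exact worst-case recovery threshold of GPGD.

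## 1. Introduction

In a linear inverse problem, an image $\hat x\in\mathbb R^n$ has to be estimated from $m<n$ noisy measurements
$$y=\mathbf A\hat x+e. \tag{1.1}$$
This requires prior information, expressed by assuming that $\hat x$ lies in a low-dimensional model set $\Sigma$. We study generalized projected gradient descent (GPGD),
$$x_{k+1}=P(x_k)-\gamma\mathbf A^T(\mathbf AP(x_k)-y), \tag{1.2}$$
where $\gamma>0$ and $P$ sends $\mathbb R^n$ into $\Sigma$. A trained network used as $P$, for instance an autoencoder, is called a deep projective prior (DPP) [1].

GPGD recovers $\hat x$ with linear rate $\delta\beta_\Sigma(P)$, where $\delta$ is a restricted isometry constant and $\beta_\Sigma(P)$ is the restricted Lipschitz constant of $P$ [1, 2]. The orthogonal projection $P_\Sigma^\perp$ has a constant $\beta^\perp\le2$. The main theorem of Joundi, Traonmilin and Newson estimates what is lost when $P$ replaces $P^\perp_\Sigma$. Write $\cos(v,w)$ and $\sin(v,w)$ for the cosine and sine of the angle between two vectors, and set
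$$L_P=\sup_{z\notin\Sigma}\frac{\|P(z)-P_\Sigma^\perp(z)\|}{\|z-P_\Sigma^\perp(z)\|},\quad \Psi_P=\sup_{z\notin\Sigma}|\cos(P(z),z-P(z))|,\quad \Phi_P^2=\sup_{z\notin\Sigma}\frac{2\sin(P(z),P_\Sigma^\perp(z))}{\sin^2(z,P_\Sigma^\perp(z))}.$$
Suppose that $\Sigma$ is homogeneous ($\mathbb R\Sigma=\Sigma$) and proximinal, that $P$ fixes $\Sigma$, and that $\Psi_P^2+\Phi_P^2<1$. Then [1, Theorems 2.6 and 2.7] give
$$\beta_\Sigma(P)\le\beta^\perp+L_P,\qquad L_P\le\frac{\Psi_P}{\sqrt{1-\Psi_P^2-\Phi_P^2}}+\Phi_P. \tag{1.3}$$

The stochastic orthogonal regularization (SOR) of [1] acts on $\Psi_P$. The quantity $\Phi_P$ cannot be evaluated without $P_\Sigma^\perp$, and it is infinite even for some nearly orthogonal linear autoencoders. It is asked in [1] how to control $\Phi_P$, whether SOR already does so, and how to treat arbitrary sets. We address these questions, and we determine how good such a bound can be.

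### 1.1. Contributions

In Section 2.2, we prove an inequality which transfers the constant of the orthogonal projection to almost nearest points of any set. It yields our main result,
$$\beta_\Sigma(P)\le\beta^\perp+\sqrt{\Lambda_P^2-1},$$
where $\Lambda_P$ is the Lipschitz constant of the scalar function $\|z-P(z)\|$. The added term depends on $P$ alone, and neither homogeneity nor smallness is assumed. For continuous priors, we also remove $\beta^\perp$. Under the hypotheses of [1], we obtain bounds strictly smaller than (1.3) whenever $\Phi_P>0$. We deduce stable linear recovery for arbitrary models.

In Section 2.3, we show that SOR alone controls neither $\Phi_P$ nor $\beta_\Sigma(P)$, and we express $\Lambda_P$ through a gradient penalty. In Section 3, we solve the extremal problem behind these bounds: for each value of the orthogonal constant at a signal, one explicit planar model is the worst case in every dimension and at every accuracy.

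### 1.2. Related Work

The restricted Lipschitz analysis of GPGD is due to Traonmilin, Aujol and Guennec [2]. For sparse vectors, $\beta^\perp\le(1+\sqrt5)/2$ [2, 3]. Later works treat model and projection errors [4], diffusion priors [5] and regularization by denoising [6]. Like (1.3), they measure the distance between the output of the prior and that of an ideal projection.

Projections whose error is at most $\kappa$ times the distance to $\Sigma$ are standard in model-based compressed sensing [7, 8]. The triangle inequality gives them the constant $1+\kappa$, which also appears in the first version of [1]. This is never below $2$, whatever $\beta^\perp$ is. The quantity $\sqrt{\kappa^2-1}$ is classical for convex sets. It also occurs in the rates of Golbabaee and Davies [8], which hold under a weaker embedding hypothesis but do not benefit from a small $\beta^\perp$. We know of no earlier bound for general models that tends to $\beta^\perp$ as $\kappa\to1$.

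Liu et al. [9] prove recovery when the vector residual $I-P$ is Lipschitz. We ask this only of its norm, which allows discontinuous maps such as hard thresholding. Gradient penalties have been used to learn distance functions to data sets [10, 11], and we borrow this device.

The proof of Theorem 2.4 is in the spirit of the Brøndsted–Rockafellar theorem [12], applied to Asplund's convex function $\|\cdot\|^2-d_\Sigma^2$ [13]. The fixed point step for continuous priors adapts the classical proof that finite-dimensional Chebyshev sets are suns [14].

## 2. Reconstruction error and linear convergence of generalized projected gradient descent

This section bounds the restricted Lipschitz constant of a projection by means of its reconstruction error. Proofs are collected in the appendices.

### 2.1. Definitions

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Sigma\subset\mathbb R^n$ is any set with at least two points, and $d_\Sigma$ is the distance to $\Sigma$. We write $P_\Sigma^\perp(z)$ for the nonempty set of points of the closure $\overline\Sigma$ nearest to $z$.

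**Definition 2.1** (Restricted isometry constant). We denote by $\delta$ the smallest number such that $\|(\mathbf I-\gamma\mathbf A^T\mathbf A)(x-x')\|\le\delta\|x-x'\|$ for all $x,x'\in\Sigma$.

**Definition 2.2** (Restricted Lipschitz constants). A generalized projection $P$ assigns a nonempty set $P(z)\subset\Sigma$ to each $z\in\mathbb R^n$. It *fixes* $\Sigma$ if $P(x)=\{x\}$ on $\Sigma$. For $x\in\Sigma$, let $\beta_x(P)$ be the smallest $\beta$ such that
$$\|u-x\|\le\beta\|z-x\|\quad\text{for all }z\in\mathbb R^n,\ u\in P(z),$$
and let $\beta_\Sigma(P)=\sup_{x\in\Sigma}\beta_x(P)$. The corresponding constants of $P_\Sigma^\perp$ are written $\beta_x^\perp$ and $\beta^\perp$. They lie in $[1,2]$.

Any element of $P(x_k)$ may be used in (1.2). The pointwise constant $\beta_{\hat x}(P)$ is the one that matters for the recovery of $\hat x$.

**Definition 2.3** (Reconstruction error). We set $r_P(z)=\sup_{u\in P(z)}\|z-u\|$. We denote by $\Lambda_P\in[1,\infty]$ the maximum of $1$ and the Lipschitz constant of $r_P$.

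The orthogonal projection onto a closed set has $r_P=d_\Sigma$ and $\Lambda_P=1$, even when it is discontinuous. For $\kappa\ge1$, we always write
$$\eta=\sqrt{\kappa^2-1}.$$

### 2.2. Restricted Lipschitz constants from the reconstruction error

Our starting point is an inequality about the set $\Sigma$ alone.

**Theorem 2.4.** *For all $x,u\in\Sigma$ and $z\in\mathbb R^n$,*
$$\|u-x\|\le\beta_x^\perp\|z-x\|+\sqrt{\|z-u\|^2-d_\Sigma(z)^2}. \tag{2.1}$$

For convex $\Sigma$, the square root bounds the distance from $u$ to $P_\Sigma^\perp(z)$. For other sets, an almost nearest point can be far from every nearest point, so (2.1) does not follow from a comparison with $P^\perp_\Sigma(z)$. The proof instead follows the orthogonal projection along the ray from $x$ through $z$.

**Theorem 2.5** (Main theorem). *Let $P$ be a generalized projection onto $\Sigma$, and let $\kappa\ge1$ satisfy*
$$r_P\le\kappa\,d_\Sigma. \tag{2.2}$$
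*This holds with $\kappa=\Lambda_P$ whenever $P$ fixes $\Sigma$ and $\Lambda_P<\infty$.*

1. *For every $x\in\Sigma$,*
$$\beta_x(P)\le\min\{\beta_x^\perp+\eta,\ 1+\kappa\}. \tag{2.3}$$
*In particular, $\beta_\Sigma(P)\le\beta^\perp+\eta$.*
2. *If $P$ is single-valued and continuous, then $\beta_\Sigma(P)\le\kappa(\kappa+\eta)$ and $\beta^\perp\le\kappa+\eta$.*

The term $1+\kappa$ in (2.3) is the known bound recalled in Section 1.2. Item 2 is useful because $\beta^\perp$ is unknown for a learned model, so that (1.3) has to be applied with the value $2$. In contrast, the bound of item 2 is below $2$ when $\kappa^2<4/3$, and it tends to the best possible value $1$ as $\kappa\to1$.

The next statement shows that Theorem 2.5 contains the guarantee (1.3) on $\beta_\Sigma(P)$. The suprema $\Psi_P$ and $\Phi_P$ are taken where the angles are defined. We assume, as their definition implicitly requires, that $0\notin P(z)$ unless $z$ is orthogonal to $\Sigma$.

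**Corollary 2.6.** *Let $\Sigma$ be homogeneous and proximinal, and let $P$ fix $\Sigma$, with $\Psi_P<1$ and $\Phi_P<\infty$. Then (2.2) holds with*
$$\kappa=\frac{1+\Phi_P^2/4}{\sqrt{1-\Psi_P^2}},\qquad\text{and moreover}\qquad L_P\le\frac{\Psi_P+\Phi_P^2/2}{\sqrt{1-\Psi_P^2}}.$$
*If $\Psi_P^2+\Phi_P^2<1$, then both $\eta$ and this bound on $L_P$ are at most the bound on $L_P$ in (1.3), strictly so when $\Phi_P>0$.*

The joint smallness condition disappears, and the bound on $L_P$ becomes quadratic in $\Phi_P$. For $\Psi_P=0.2$ and $\Phi_P=0.5$, it drops from about $0.74$ to about $0.33$.

We now turn to recovery. A finite $\beta_\Sigma(P)$ forces $P(z)=\{z\}$ on $\overline\Sigma$, hence forces $\Sigma$ to be closed. A theory for arbitrary sets must therefore allow an additive error. This also covers an autoencoder that is not exactly idempotent, with $\Sigma$ the range of its decoder.

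**Theorem 2.7** (Stable linear recovery of arbitrary models). *Let $\hat x\in\Sigma$, $\kappa>1$ and $\varepsilon\ge0$, and suppose that $r_P\le\kappa d_\Sigma+\varepsilon$. This holds whenever $\Lambda_P\le\kappa$ and $r_P\le\varepsilon$ on $\Sigma$. If $\rho=\delta(\beta_{\hat x}^\perp+\eta)<1$, then for every $x_0$,*
$$\|x_k-\hat x\|\le\rho^k\|x_0-\hat x\|+\frac{\gamma\|\mathbf A^Te\|+\delta\kappa\varepsilon/\eta}{1-\rho}.$$
*Whenever $\delta\beta_{\hat x}(P)<1$, the estimate also holds with $\rho=\delta\beta_{\hat x}(P)$ and without the term in $\varepsilon$.*

The last sentence is the pointwise form of [1, Theorem 2.5].

### 2.3. Consequences for the regularization of deep projective priors

The question of whether SOR controls $\Phi_P$ has a negative answer.

**Proposition 2.8.** *Let $\Sigma$ be a two-dimensional subspace of $\mathbb R^3$, so that $\beta^\perp=1$. For every $M>0$, there is a Lipschitz, positively homogeneous projection $P$ fixing $\Sigma$ such that $\Psi_P=0$, $\Phi_P=\infty$ and $\beta_\Sigma(P)\ge M$.*

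Theorem 2.5 shows what SOR misses. Let $P$ be locally Lipschitz, and let $\nu=(z-P(z))/r_P(z)$. Almost everywhere on $\{r_P>0\}$,
$$\nabla r_P(z)=\nu-DP(z)^T\nu.$$
If $P$ is positively homogeneous, then $DP(z)z=P(z)$, so $\langle DP(z)^T\nu,z\rangle=\langle\nu,P(z)\rangle$. Thus SOR penalizes only the radial component of $DP(z)^T\nu$. Controlling the whole vector suffices, since $\Lambda_P\le1+\operatorname{ess\,sup}\|DP^T\nu\|$.

More directly, let $z$ have a positive density on $\mathbb R^n$, and consider
$$\mathcal R_\kappa(P)=\mathbb E_z\big[(\|\nabla r_P(z)\|-\kappa)_+^2\big].$$
This penalty vanishes exactly when $\Lambda_P\le\kappa$. Its integrand is evaluated by one backward pass through $P$, without knowledge of $\Sigma$.

The condition also passes to mixtures. Let $P_1,\dots,P_N$ be projections fixing $\Sigma_1,\dots,\Sigma_N$, and let $P$ select a branch with least reconstruction error. Then $P$ fixes $\bigcup_i\Sigma_i$ and $r_P=\min_ir_{P_i}$, so $\Lambda_P\le\max_i\Lambda_{P_i}$.

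## 3. Optimality results

### 3.1. The exact worst case

For $b\in[1,2]$ and $\kappa\ge1$, let $F(b,\kappa)$ be the supremum of $\beta_x(P)$ over all dimensions, all models $\Sigma\ni x$ with $\beta_x^\perp\le b$, and all $P$ satisfying (2.2).

We now define the extremal models $\Sigma_b\subset\mathbb R^2$. Let $\Sigma_1$ be a line through $0$. For $b>1$, set $a=\arccos(1/b)$, and define $\alpha(\theta)\in[0,\pi/2)$ and $R(\theta)$ for $0\le\theta<\pi/2$ by
$$\tan\alpha(\theta)=\max\Big\{\tan\theta,\ \frac{\sin\min(\theta,a)}{b-\cos\min(\theta,a)}\Big\},\qquad \frac{R'}{R}=-\tan\alpha,\qquad R(0)=1. \tag{3.1}$$
The model $\Sigma_b$ is the complement of
$$U_b=\{t(\cos\theta,\sin\theta):\ |\theta|<\pi/2,\ 0<t<R(|\theta|)\}.$$
The boundary of $U_b$ is made of an arc of an ellipse, an arc of a circle and, when $b<\sqrt2$, two arcs of logarithmic spirals.

**Theorem 3.1.** *Let $b\in[1,2]$, $\kappa\ge1$ and $P_{b,\kappa}(z)=\{u\in\Sigma_b:\|z-u\|\le\kappa d_{\Sigma_b}(z)\}$.*

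1. *The model $\Sigma_b$ has $\beta_0^\perp=b$. Moreover, $\Lambda_{P_{b,\kappa}}=\kappa$ and $\beta_0(P_{b,\kappa})=F(b,\kappa)$.*
2. *We have $F(1,\kappa)=\kappa$, and*
$$F(b,\kappa)=\min\{b+\eta,\ 1+\kappa\}\quad\text{for }\sqrt2\le b\le2.$$
*For $1<b<\sqrt2$, we have $F(b,\kappa)=b+\eta\sqrt{b^2-1}+o(\eta)$ as $\kappa\to1$.*
3. *If $F(b,\kappa)>1$, there is a noiseless problem with $m=2$, $n=3$, $\beta_{\hat x}^\perp=b$ and $\delta=1/F(b,\kappa)$, and a projection $P$ fixing the model with $\Lambda_P=\kappa$, for which (1.2) admits a constant sequence different from $\hat x$.*

Hence (2.3) is attained for every $\kappa$ and every $b\ge\sqrt2$. Together with Theorem 2.7, this shows that $\delta F(\beta^\perp_{\hat x},\kappa)<1$ is the best recovery condition in terms of these three constants.

### 3.2. Two examples

**A linear autoencoder.** Let $\Sigma=\{z_3=0\}\subset\mathbb R^3$ and $P(z)=(z_1+\eta z_3,z_2,0)$ with $\eta>0$. Taking $z=(0,1,t)$ with $t\to0$ shows that $\Phi_P=\infty$. On the other hand, $r_P(z)=\kappa|z_3|$, so Theorem 2.5 applies. Here $\beta^\perp=1$ and $\beta_\Sigma(P)=\kappa$. Since $(\kappa-1)/\eta\to1$ as $\kappa\to\infty$, the coefficient of $\eta$ in the uniform bound $\beta^\perp+\eta$ cannot be lowered.

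**Sparse vectors.** Let $\Sigma$ be the union of the two axes of $\mathbb R^2$, and let $\varphi=(1+\sqrt5)/2$. The points $z=(1,1)$, $u=(1+\eta,0)$ and $x=(0,\varphi)$ satisfy $\|z-u\|=\kappa d_\Sigma(z)$ and
$$\frac{\|u-x\|^2}{\|z-x\|^2}=\varphi^2+\frac{\varphi}{\sqrt5}(2\eta+\eta^2)\ge\Big(\varphi+\frac{\eta}{\sqrt5}\Big)^2.$$
As $\beta^\perp\le\varphi$ [2], the case $\eta=0$ gives $\beta^\perp=\varphi$. A loss of order $\eta$ is therefore unavoidable under (2.2), even for this model.

Now let $P$ select the closer to $z$ of $(z_1+\eta z_2,0)$ and $(0,z_2)$, with $\eta>0$. Then $r_P(z)=\min\{\kappa|z_2|,|z_1|\}$ and $\Lambda_P=\kappa$. At $z=(1,t)$ with $t\uparrow1$, it selects the wrong axis, so $L_P\ge\sqrt2$ and $\Phi_P\ge2$ however small $\eta$ is. For $\eta=0.1$, the guarantees are as follows.

| Result | Bound on $\beta_\Sigma(P)$ |
|---|---|
| [1], through $\Psi_P$ and $\Phi_P$ | not applicable |
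| [1], through $\beta^\perp+L_P$ | no better than $3.03$ |
| Triangle inequality, $1+\kappa$ | $2.005$ |
| Theorem 2.5 | $1.719$ |

## 4. Discussions and Limitations

- Like $\Psi_P$, the constant $\Lambda_P$ is a supremum. A small nonzero value of $\mathcal R_\kappa$ does not bound it, and we have not tested this penalty numerically.
- Theorem 3.1 concerns pointwise constants over all models. For the uniform constant $\beta_\Sigma(P)$, we have shown that the order and the coefficient of $\eta$ are optimal, but we do not know the exact worst case.
- We do not claim that item 2 of Theorem 2.5 is sharp. It also shows that a continuous prior fixing $\Sigma$ can have $\Lambda_P$ close to $1$ only if $\beta^\perp$ is close to $1$. The mixtures of Section 2.3 have no such restriction.
- As in [1], we use the restricted isometry constant of Definition 2.1, and the prior must take its values in $\Sigma$.

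## 5. Conclusion

The reconstruction error of a generalized projection is enough to compare its restricted Lipschitz constant with that of the orthogonal projection. This removes the inaccessible quantity $\Phi_P$ and the structural hypotheses on the model from the guarantees of [1], and the worst case at each signal is explicit. A natural next step is to obtain guarantees from the average of $\|\nabla r_P\|$ over a distribution that can be sampled during training.

## Appendix A. Proof of Theorem 2.4

Translate so that $x=0$, and let $b=\beta_0^\perp$. For $z=0$, (2.1) is an equality, so assume $z\ne0$.

For $\lambda>0$, let $D(\lambda)=d_\Sigma(\lambda z)^2$ and pick $p_\lambda\in P_\Sigma^\perp(\lambda z)$. The function $D$ is locally Lipschitz. It lies below $\mu\mapsto\|\mu z-p_\lambda\|^2$, with equality at $\mu=\lambda$. Hence, wherever $D$ is differentiable,
$$\lambda D'(\lambda)=2\langle\lambda z,\lambda z-p_\lambda\rangle=\lambda^2\|z\|^2+D(\lambda)-\|p_\lambda\|^2. \tag{A.1}$$
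For any $u\in\mathbb R^n$, it follows that, almost everywhere,
$$G(\lambda):=\frac{\|\lambda z-u\|^2-D(\lambda)}{\lambda}\quad\text{satisfies}\quad G'(\lambda)=\frac{\|p_\lambda\|^2-\|u\|^2}{\lambda^2}\le b^2\|z\|^2-\frac{\|u\|^2}{\lambda^2}. \tag{A.2}$$

Now let $u\in\Sigma$, so that $G\ge0$. If $\|u\|\le b\|z\|$, there is nothing to prove. Otherwise, integrate (A.2) from $1$ to $\lambda_1=\|u\|/(b\|z\|)$:
$$0\le G(\lambda_1)\le G(1)+b^2\|z\|^2(\lambda_1-1)-\|u\|^2\Big(1-\frac1{\lambda_1}\Big)=G(1)-(\|u\|-b\|z\|)^2.$$
Since $G(1)=\|z-u\|^2-d_\Sigma(z)^2$, this is (2.1). ∎

## Appendix B. Proof of Theorem 2.5

If $P$ fixes $\Sigma$, then $r_P(z)=r_P(z)-r_P(x)\le\Lambda_P\|z-x\|$ for all $x\in\Sigma$. Taking the infimum over $x$ gives (2.2).

*Item 1.* Let $u\in P(z)$. Since $d_\Sigma(z)\le\|z-x\|$, the square root in (2.1) is at most $\eta\|z-x\|$. Also $\|u-x\|\le\|u-z\|+\|z-x\|\le(1+\kappa)\|z-x\|$.

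*Item 2.* We may assume $\kappa>1$, the case $\kappa=1$ following by a limit. Let $u,x\in\Sigma$ and $t\in(0,1)$. Set $c=(1-t)u+tx$ and $V=t(1-t)\|u-x\|^2$. For every $w$,
$$(1-t)\|w-u\|^2+t\|w-x\|^2=\|w-c\|^2+V. \tag{B.1}$$

We claim that $d_\Sigma(c)\le\eta\sqrt V$. Assume $d_\Sigma(c)>0$, and let $\ell=\sqrt V/\eta>0$. The map
$$w\mapsto c+\ell\,\frac{c-P(w)}{\|c-P(w)\|}$$
is continuous from the closed ball of centre $c$ and radius $\ell$ into itself. By Brouwer's theorem, it has a fixed point $w$. Then $\|w-c\|=\ell$, and $c$ lies on the segment $[P(w),w]$. By (2.2) and (B.1),
$$\ell+d_\Sigma(c)\le\|w-P(w)\|\le\kappa d_\Sigma(w)\le\kappa\sqrt{\ell^2+V}=\kappa^2\ell.$$
Thus $d_\Sigma(c)\le\eta^2\ell=\eta\sqrt V$, as claimed.

Let $q=\kappa+\eta$, so that $1+\eta q=\kappa q$. For any $z$, the claim, the Cauchy–Schwarz inequality and (B.1) give
$$\begin{aligned}d_\Sigma(z)^2&\le(\|z-c\|+\eta\sqrt V)^2\le\kappa q\Big(\|z-c\|^2+\frac\eta qV\Big)\\&=\kappa q(1-t)\|z-u\|^2+\kappa qt\|z-x\|^2-\kappa^2t(1-t)\|u-x\|^2.\end{aligned}$$
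Suppose that $\|z-u\|\le\kappa'd_\Sigma(z)$ with $\kappa'\ge1$, and choose $1-t=1/(\kappa'^2\kappa q)$. The first term of the last line is then at most $d_\Sigma(z)^2$, and what remains gives $\|u-x\|\le\kappa'q\|z-x\|$.

Taking $u=P(z)$ and $\kappa'=\kappa$ bounds $\beta_\Sigma(P)$. By (2.2), $P$ fixes $\overline\Sigma$, so $\Sigma$ is closed. We may therefore take $u\in P^\perp_\Sigma(z)$ and $\kappa'=1$, which bounds $\beta^\perp$. ∎

## Appendix C. Proof of Corollary 2.6

We drop the subscript $P$ and set $h=\Phi^2/2$ and $\tau=\Psi/\sqrt{1-\Psi^2}$. Let $z\notin\Sigma$, $u\in P(z)$ and $p\in P_\Sigma^\perp(z)$. Rescale these three vectors so that $\|z\|=1$. By homogeneity, $p$ is orthogonal to $z-p$. We can thus write $d:=\|z-p\|=\sin\sigma$ and $\|p\|=\cos\sigma$.

Let $v$ be the orthogonal projection of $z$ onto $\mathbb Ru$. Then $\|u-v\|\le\Psi\|z-u\|$, and Pythagoras' theorem gives
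$$\|z-u\|\le\frac{\|z-v\|}{\sqrt{1-\Psi^2}},\qquad\|u-v\|\le\tau\|z-v\|. \tag{C.1}$$
If $p=0$, then $z$ is orthogonal to $\Sigma$ and $v=p$, so (C.1) gives both bounds.

Otherwise $u\ne0$, and the angle $\theta$ between $\mathbb Ru$ and $\mathbb Rp$ satisfies $\sin\theta\le h\sin^2\sigma$. The distance from $p$ to $\mathbb Ru$ is $\cos\sigma\sin\theta$, so
$$\|z-v\|\le d\,(1+h\sin\sigma\cos\sigma)\le d\,(1+h/2).$$
With (C.1), this proves (2.2) for the stated $\kappa$.

The difference of the orthogonal projectors onto the two lines has norm $\sin\theta$. Hence $\|v-p\|\le hd\sin\sigma$, and
$$\frac{\|u-p\|}{d}\le\tau+h(\tau\cos\sigma+\sin\sigma)\le\tau+h\sqrt{1+\tau^2}=\frac{\Psi+h}{\sqrt{1-\Psi^2}}.$$

Finally, suppose $\Psi^2+\Phi^2<1$, and let $T$ be the bound on $L_P$ in (1.3). Then
$$(1-\Psi^2)T^2\ge\frac{\Psi^2(1-\Psi^2)}{1-\Psi^2-\Phi^2}+(1-\Psi^2)\Phi^2\ge\Psi^2(1+\Phi^2)+(1-\Psi^2)\Phi^2=\Psi^2+\Phi^2.$$
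On the other hand,
$$(1-\Psi^2)\eta^2=\Psi^2+\Phi^2\Big(\frac12+\frac{\Phi^2}{16}\Big),\qquad(\Psi+h)^2=\Psi^2+\Phi^2\Big(\Psi+\frac{\Phi^2}4\Big).$$
Both factors multiplying $\Phi^2$ are less than $1$, because $\Phi^2<1-\Psi^2\le\min\{1,2(1-\Psi)\}$. ∎

## Appendix D. Proof of Theorem 2.7

If $\Lambda_P\le\kappa$ and $r_P\le\varepsilon$ on $\Sigma$, then $r_P(z)\le\varepsilon+\kappa\|z-x\|$ for all $x\in\Sigma$. Hence $r_P\le\kappa d_\Sigma+\varepsilon$.

For $d\ge0$, we have $(\kappa d+\varepsilon)^2-d^2\le(\eta d+\kappa\varepsilon/\eta)^2$. By Theorem 2.4, the point $u_k\in P(x_k)$ used in (1.2) satisfies
$$\|u_k-\hat x\|\le(\beta_{\hat x}^\perp+\eta)\|x_k-\hat x\|+\kappa\varepsilon/\eta.$$
As in [1], $x_{k+1}-\hat x=(\mathbf I-\gamma\mathbf A^T\mathbf A)(u_k-\hat x)+\gamma\mathbf A^Te$, so
$$\|x_{k+1}-\hat x\|\le\delta\|u_k-\hat x\|+\gamma\|\mathbf A^Te\|.$$
Combining the two inequalities and summing a geometric series proves the estimate. For the last statement, use $\|u_k-\hat x\|\le\beta_{\hat x}(P)\|x_k-\hat x\|$ instead. ∎

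## Appendix E. Proof of Proposition 2.8

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and $\Sigma$ with $\mathbb C\times\{0\}$. Set $P(0)=0$ and, for $z=(w,t)\neq0$,
$$P(z)=(\zeta,0),\qquad\zeta=\frac{w}{1+iMt/\|z\|}.$$
This map fixes $\Sigma$. It is positively homogeneous and smooth away from $0$, hence Lipschitz. Since $w-\zeta$ is a real multiple of $i\zeta$, we have $\Psi_P=0$.

Take $z=(1,t)$ and $x=P_\Sigma^\perp(z)=(1,0)$, and let $t\to0$. Then $\|P(z)-x\|/\|z-x\|\to M$. Moreover, $\sin(P(z),x)\sim M|t|$ and $\sin^2(z,x)\sim t^2$, so $\Phi_P=\infty$. ∎

## Appendix F. Proof of Theorem 3.1

We take $x=0$ and $a=\arccos(1/b)$, so that $\tan a=\sqrt{b^2-1}$. We write $d_b=d_{\Sigma_b}$ and $\mathbf e_1=(1,0)$.

Every point of $\Sigma_b$ is the endpoint of a half-line contained in $\Sigma_b$. Following such a half-line from a nearest point of $z$, we reach a point at distance exactly $\kappa d_b(z)$ from $z$. Hence $r_{P_{b,\kappa}}=\kappa d_b$ and $\Lambda_{P_{b,\kappa}}=\kappa$.

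**Step 1: a differential inequality.** For $s\in[0,1]$, define
$$B(s)=\begin{cases}b&\text{if }s\le\tan a,\\ s\sin a+\sqrt{1-s^2\cos^2a}&\text{if }s>\tan a.\end{cases}$$
In the second case, $B(s)=b\cos(\theta-a)<b$ with $\theta=\arcsin(s\cos a)$.

Let $\Sigma\ni0$ have $\beta_0^\perp\le b$. We claim that, for $w\neq0$ and $p\in P_\Sigma^\perp(w)$,
$$\|p\|\le B(s)\|w\|,\qquad s=d_\Sigma(w)/\|w\|. \tag{F.1}$$
We may assume $\|w\|=1$, $s>\tan a$ and $p\ne0$. Let $\chi$ be the angle between $-p$ and $w-p$. Then
$$2s\|p\|\cos\chi=\|p\|^2+s^2-1\le b^2-1+s^2<2s^2.$$
Suppose $\cos\chi>\sin a$. Then $0<\|p\|\cos\chi<s$, so the foot of the perpendicular from $0$ to the line through $p$ and $w$ lies on $[p,w]$. This foot has $p$ as a nearest point, and its norm is $\|p\|\sin\chi<\|p\|/b$. This contradicts $\beta_0^\perp\le b$. Hence $\|p\|^2-2s\|p\|\sin a+s^2\le1$, which gives (F.1).

For a unit vector $\omega$, let $S(\lambda)=d_\Sigma(\lambda\omega)^2/\lambda^2\in[0,1]$. By (A.1) and (F.1), almost everywhere,
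$$\lambda S'=1-S-\|p_\lambda\|^2/\lambda^2\ \ge\ f(S):=1-S-B(\sqrt S)^2. \tag{F.2}$$
The function $f$ is Lipschitz on $[0,1]$.

**Step 2: the case $b=1$.** Here $f=0$, so $S$ is nondecreasing. Let $\|z\|=1$, $s=d_\Sigma(z)$, and $u\in\Sigma$ with $\|z-u\|\le\kappa s$. For $\kappa>1$ and $\lambda=\kappa^2$,
$$\lambda^2s^2\le\|\lambda z-u\|^2=\lambda\|z-u\|^2+(\lambda-1)(\lambda-\|u\|^2)\le\lambda^2s^2+(\lambda-1)(\lambda-\|u\|^2).$$
Thus $\|u\|\le\kappa$, which also holds for $\kappa=1$. Equality of $\|u\|/\|z\|$ and $\kappa$ occurs for $\Sigma_1=\mathbb R\mathbf e_1$, $z=(1,\eta)$ and $u=(\kappa^2,0)$. In Steps 3 to 5, we assume $b>1$.

**Step 3: the geometry of $\Sigma_b$.** Let $g(\theta)=R(\theta)(\cos\theta,\sin\theta)$, with $g(\pi/2)=0$. The outward normal to $U_b$ at $g(\theta)$ has polar angle $\theta+\alpha(\theta)$. For $0<\theta<\pi/2$, the inward normal therefore meets the axis at a point $\ell(\theta)\mathbf e_1$, and the law of sines gives
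$$\frac{R}{\ell}=\cos\theta+\sin\theta\cot\alpha,\qquad s(\theta):=\frac{\|g(\theta)-\ell\,\mathbf e_1\|}{\ell}=\frac{\sin\theta}{\sin\alpha}.$$
Set $\theta_1=\theta_2=\arccos(b/2)$ if $b\ge\sqrt2$. Otherwise set $\theta_1=a$ and $\theta_2=\pi/2-a$. Solving (3.1) gives three pieces.

- On $[0,\theta_1]$, the curve is the ellipse $b\|v\|-v_1=b-1$. Here $R/\ell=b$ and $s^2=1+b^2-2b\cos\theta\le\tan^2a$.
- If $b<\sqrt2$, then on $[\theta_1,\theta_2]$ we have $\alpha=\pi/2-a$ and $R\propto e^{-\theta\cot a}$. Here $R/\ell=b\cos(\theta-a)$ and $s=\sin\theta/\cos a$.
- On $[\theta_2,\pi/2)$, we have $\alpha=\theta$ and $R\propto\cos\theta$. This is a circle through $0$, with $s=1$ and $\ell$ equal to a constant $\ell_*$.

Thus $\partial U_b$ is a $C^1$ curve, and $R/\ell=B(s)$ on $[0,\theta_2]$. Extend $\ell$ by continuity, so that $\ell(0)=1/b$ and $\ell(\pi/2)=\ell_*$. It is strictly decreasing on $[0,\theta_2]$: on the ellipse $\ell=R/b$, and on the spiral $(\log\ell)'=\tan(\theta-a)-\cot a<0$.

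Suppose that $g(\theta)$ is a nearest point of $w\in U_b$. Then $w$ lies on the inward normal, and in fact
$$w\in[g(\theta),\ell(\theta)\mathbf e_1]. \tag{F.3}$$
For $0<\theta<\pi/2$, the mirror image of $g(\theta)$ would otherwise be closer to $w$. For $\theta\in\{0,\pi/2\}$, (F.3) holds because $\ell(\theta)\mathbf e_1$ is the centre of curvature.

Conversely, $g(\theta)$ is a nearest point of $\ell(\theta)\mathbf e_1$. For $0<\theta<\theta_2$, this is because no other segment (F.3) contains $\ell(\theta)\mathbf e_1$. The remaining values of $\theta$ follow by continuity and from the circular piece. For $b=2$, $U_b$ is a disc and the statement is immediate. By symmetry and (F.3),
$$U_b\subset\bigcup_{\ell_*\le\lambda\le1/b}\{v:\|v-\lambda\mathbf e_1\|<d_b(\lambda\mathbf e_1)\}. \tag{F.4}$$
Moreover, $S_b(\lambda)=d_b(\lambda\mathbf e_1)^2/\lambda^2$ satisfies (F.2) with equality on $[\ell_*,1/b]$. Its values at the two endpoints are $1$ and $(b-1)^2$.

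We now check that $\|g(\theta)\|\le b\|w\|$ in (F.3). This is clear for $\theta\in\{0,\pi/2\}$. If $\alpha\ge\pi/2-a$, then $\|w\|\ge R\sin\alpha\ge R/b$. Otherwise (3.1) gives $\theta<a$ and $R/\ell\le b$. Then $\theta+\alpha<\pi/2$, so $\|w\|\ge w_1\ge\ell\ge R/b$. Equality holds at $w=\mathbf e_1/b$. Hence $\Sigma_b$ has $\beta_0^\perp=b$.

**Step 4: $\Sigma_b$ is extremal.** Let
$$F^*=\max\{\|v\|/\lambda:\ \ell_*\le\lambda\le1/b,\ v\in P_{b,\kappa}(\lambda\mathbf e_1)\},$$
a maximum over a compact set. Clearly $F^*\le\beta_0(P_{b,\kappa})\le F(b,\kappa)$. Taking $\lambda=1/b$ and $v$ on the axis gives $F^*\ge1+\kappa(b-1)\ge b$.

Let $\Sigma\ni0$ be any model with $\beta_0^\perp\le b$. Let $z\ne0$ and $u\in\Sigma$ satisfy $\|z-u\|\le\kappa d_\Sigma(z)$, and put $s=d_\Sigma(z)/\|z\|$. We show that $\|u\|\le F^*\|z\|$. If $s\le b-1$, this follows from the triangle inequality.

Otherwise, choose $\lambda_0\in[\ell_*,1/b]$ with $S_b(\lambda_0)=s^2$. Rescale $\Sigma$, $z$ and $u$ so that $z=\lambda_0\omega$ with $\|\omega\|=1$. By (F.2) and Grönwall's lemma applied to $(S_b-S)_+$, we have $S\ge S_b$ on $[\lambda_0,1/b]$.

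Choose $v\in\mathbb R^2$ with $\|v\|=\|u\|$ and $v_1=\langle u,\omega\rangle$. Then $\|v-\lambda\mathbf e_1\|=\|u-\lambda\omega\|$ for all $\lambda$. Hence
$$\|v-\lambda_0\mathbf e_1\|\le\kappa d_b(\lambda_0\mathbf e_1),\qquad\|v-\lambda\mathbf e_1\|\ge d_b(\lambda\mathbf e_1)\quad\text{for }\lambda_0\le\lambda\le1/b.$$
If $v\in\Sigma_b$, then $\|u\|=\|v\|\le F^*\lambda_0$.

If $v\in U_b$, consider the function $G$ of (A.2) for the model $\Sigma_b$, the direction $\mathbf e_1$ and the point $v$. By (F.4), it is negative at some $\lambda<\lambda_0$, whereas $G(\lambda_0)\ge0$. So $G'>0$ somewhere in between, and (A.2) gives $\|v\|<b\lambda_0\le F^*\lambda_0$. This proves $F(b,\kappa)=F^*$, and item 1.

**Step 5: the value of $F$.** Let $\lambda=\ell(\theta_1)$, $s=s(\theta_1)=\min\{1,\tan a\}$ and $d=s\lambda=d_b(\lambda\mathbf e_1)$. On the elliptic arc, $\|v\|$ ranges over $[b\lambda,1]$. Substituting $v_1=b\|v\|-b+1$, and evaluating the constant term at $v=g(\theta_1)$, gives
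$$\|v-\lambda\mathbf e_1\|^2=(\|v\|-b\lambda)^2+d^2.$$
If $b\lambda+\eta d\le1$, the point of the arc with norm $b\lambda+\eta d$ belongs to $P_{b,\kappa}(\lambda\mathbf e_1)$. Otherwise $1-\lambda<\kappa d$, and $(\lambda+\kappa d)\mathbf e_1$ belongs to it. Therefore
$$F(b,\kappa)\ge\min\{b+\eta s,\ 1+\kappa s\}.$$
For $b\ge\sqrt2$, we have $s=1$, and (2.3) gives equality.

For $b<\sqrt2$, we have $1+\tan a>b$, so $F(b,\kappa)\ge b+\eta\tan a$ for small $\eta$. Conversely, let $(\lambda_\kappa,v_\kappa)$ attain $F^*$. Theorem 2.4 gives $F(b,\kappa)\le b+\eta\sqrt{S_b(\lambda_\kappa)}$. At any limit point $(\lambda,v)$ as $\kappa\to1$, $v$ is a nearest point of $\lambda\mathbf e_1$ and $\|v\|\ge b\lambda$. By (F.1), this forces $\sqrt{S_b(\lambda)}\le\tan a$. Hence $F(b,\kappa)\le b+\eta(\tan a+o(1))$, which completes item 2.

**Step 6: failure at the threshold.** Write $F=F(b,\kappa)>1$. By Steps 2 and 4, there are $z\ne0$ and $v\in P_{b,\kappa}(z)$ with $\|v\|=F\|z\|$. Let $\mathbf Q$ be an orthogonal reflection of $\mathbb R^2$ with $\mathbf Qv=Fz$. The matrix $\mathbf I-\mathbf Q/F$ is symmetric positive definite. Take
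$$\Sigma=\Sigma_b\times\{0\},\qquad\mathbf A=\big[(\mathbf I-\mathbf Q/F)^{1/2}\ \ 0\big]\in\mathbb R^{2\times3},\qquad\gamma=1,\qquad\hat x=0,$$
and $P(w)=\{u\in\Sigma:\|w-u\|\le\kappa d_\Sigma(w)\}$. Then $\beta_0^\perp=b$ and $\delta=1/F$. The projection $P$ fixes $\Sigma$, and $\Lambda_P=\kappa$ by the half-line argument above. From $x_k=(z,0)$, the choice $(v,0)\in P(x_k)$ gives $x_{k+1}=(\mathbf Qv/F,0)=x_k$. ∎
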